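\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsthm,amssymb,mathtools,enumitem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\vd}{\,\mathrm{d}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\mle}{\widehat{\theta}_N}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Gain}{Gain}
\DeclareMathOperator{\mmse}{mmse}
\setlist[enumerate]{label={\textnormal{(\roman*)}},itemsep=2pt}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{data}{Data}
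\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Improving the maximum likelihood estimator\\
for skew Brownian motion:\\ a dimension threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Skew Brownian motion started at $0$ is observed at $N$ equidistant times.
Lejay and Mazzonetto proved that the maximum likelihood estimator (MLE) of
its skewness is asymptotically mixed normal with rate $N^{1/4}$. We show
that this estimator of a single real parameter is asymptotically
inadmissible for the loss $|x|^p$ when $1<p\leq 2$, and we find where it
can be improved. Let $E$ be a non-empty set with closure in $(-1,1)$.
For $1\leq p<2$, the leading term of the risk can be lowered uniformly
on~$E$, with no loss at that order uniformly on $[-1,1]$, if and only if
the Assouad dimension of $E$ is smaller than $p-1$. For $p=2$, a Kraft
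inequality characterizes the attainable risk bounds up to $O(N^{-1/2})$.
The smallest asymptotic ratio to the mean squared error of the MLE that
can be achieved uniformly on $E$ is the upper box dimension of~$E$.
\end{abstract}

The Skew Brownian motion (SBM) is the simplest model of a particle
diffusing across a permeable interface~\cite{harrison,lejay_sbm}. Its
parameter $\theta\in[-1,1]$ acts only at the origin. The information
on $\theta$ contained in a sample is therefore random, and roughly
proportional to the local time.

The MLE $\mle$ based on $N$ equidistant observations was studied by
Lejay, Mordecki and Torres, who found its limit law for
$\theta=0$~\cite{lmt14} and proved its consistency~\cite{lmt19}.
Building on~\cite{jacod,mazzonetto}, Lejay and Mazzonetto~\cite{lm}
proved that for every $\theta\in(-1,1)$,
\begin{equation}\label{eq:clt}
 N^{1/4}(\mle-\theta)\xrightarrow[N\to\infty]{\text{law}}
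 s(\theta)\frac{G}{\sqrt{|G'|}},
\end{equation}
where $G,G'$ are independent standard Gaussian variables and $s(\theta)$
is explicit. They point out that the limit has no second moment.

We ask whether another estimator can do better. For a real parameter in a
locally asymptotically normal model, the answer is essentially no.
By H\'ajek's theorem~\cite{hajek}, a first order gain at one point forces a
first order loss at nearby points; see~\cite{vovk} for the history.
Local minimax bounds are also available for mixed normal
limits~\cite{jeganathan}, which occur for null recurrent
diffusions~\cite{hz}. One may thus expect that~\eqref{eq:clt} leaves no
room for improvement.

In this article, we show that the heavy tails in~\eqref{eq:clt} do leave
room, and we measure it for the losses $|x|^p$ with $1\leq p\leq2$.

First, let $1\le p<2$ and let $E\neq\emptyset$ have closure in $(-1,1)$.
We prove that a uniform first order gain on $E$ is possible at no first
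order cost exactly when $\dim_A E<p-1$, where $\dim_A$ is the Assouad
dimension. In particular, the MLE can be beaten for free at the Brownian
motion $\theta=0$ when $p>1$, but not when $p=1$.

Second, we describe the mean squared errors of all estimators, up to
$O(N^{-1/2})$ and uniformly on $[-1,1]$. After normalization, the
attainable bounds are the codeword lengths of a code for $\theta$ at
precision $N^{-1/4}$. The MLE corresponds to the code of constant length,
which gives a risk of order $N^{-1/2}\log N$ for $|\theta|<1$. On an
interval, no estimator uniformly removes the logarithm or lowers its
constant. On the other hand, a single sequence of estimators removes the
logarithm at every rational $\theta$, at a uniform cost of $O(N^{-1/2})$.

We know of no earlier result on these risks for the SBM. The closest work
concerns location models. Stein~\cite{stein} and Brown~\cite{brown66}
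proved that the best invariant estimator is admissible under an extra
moment condition, and Perng~\cite{perng} and Fox~\cite{fox} designed
examples where this condition and admissibility both fail. When $E$ is a
point, our improvement in the limiting model is an instance of Perng's
phenomenon. Our lower bound for $p<2$ uses Blyth's method~\cite{blyth}
with a Dirichlet form, in the spirit of~\cite{brown71,eaton}. It was also
guided by the links between Hardy inequalities and
dimension~\cite{dv,kz}. For $p=2$, we use the relations between mean
squared error and information from~\cite{gsv,verdu}. Code lengths are
known to govern \emph{cumulative} prediction errors~\cite{bh,rissanen}.
Here they govern the error at a single sample size, because the local time
mixes all amounts of information. Our contributions are the two
characterizations above, and a reduction of the SBM to a Gaussian model
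that remains accurate on the rare paths with little local time.

\bigskip
\textbf{Outline.} Section~\ref{sec:main} contains the statements.
In Section~\ref{sec:cond}, we study the likelihood given the absolute
values of the observations. Section~\ref{sec:limit} deals with the
limiting Gaussian model. The main results are proved in
Section~\ref{sec:proofs}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Main results}\label{sec:main}

Under $\PP_\theta$, let $X$ solve $X_t=B_t+\theta L_t$, where $B$ is a
Brownian motion and $L$ is the symmetric local time of $X$ at $0$.
For each $\theta$, the pair $(|X|,L)$ is a reflected Brownian motion with
its local time. With $\phi$ the standard Gaussian density, the transition
density of $X$ over a unit of time is~\cite{lejay_sbm}
\[
 f_\theta(x,y)=\phi(x-y)+\theta\sgn(y)\,\phi(|x|+|y|).
\]

\begin{data}
The process starts at $X_0=0$ and is observed at the times $i/n$ for
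$0\leq i\leq N:=\lfloor nT\rfloor$, with $N\geq1$. By Brownian scaling,
we assume from now on that the observations are $X_0,X_1,\dotsc,X_N$.
\end{data}

An \emph{estimator} $\vartheta$ is a measurable function of the
observations with values in $[-1,1]$. For $1\leq p\leq 2$, its risk is
\[
 R_p(\vartheta,\theta):=\EE_\theta|\vartheta-\theta|^p.
\]
By Jensen's inequality, averaging out an auxiliary randomization does not
increase the risk. The MLE $\mle$ maximizes the likelihood over $[-1,1]$.
The function $s$ in~\eqref{eq:clt} is given by
\begin{equation}\label{eq:s}
 s(\theta)^{-2}:=\iint_{\RR^2}(1+\theta\sgn x)
 \frac{(\partial_\theta f_\theta(x,y))^2}{f_\theta(x,y)}\vd x\vd y,
 \qquad s(\pm1):=0.
\end{equation}
It is comparable to $\sqrt{1-\theta^2}$, see~\cite{lm} or
Section~\ref{sec:signs}. The letters $c,C$ denote positive constants that
may change from line to line. Unless otherwise stated, they depend
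only on~$p$.

\begin{proposition}[Risk of the MLE]\label{prop:mle}
Uniformly in $\theta\in[-1,1]$,
\begin{align*}
 R_p(\mle,\theta)&=\kappa_p\,s(\theta)^pN^{-p/4}+o(N^{-p/4})
 \quad\text{for }1\leq p<2,\\
 R_2(\mle,\theta)&=s(\theta)^2\frac{\log N}{\sqrt{2\pi N}}+O(N^{-1/2}),
\end{align*}
where $\kappa_p:=\EE|G|^p\,\EE|G'|^{-p/2}$.
\end{proposition}

\subsection{The sets on which the MLE can be improved}

\begin{definition}
Let $1\leq p<2$. The MLE is \emph{improvable on $E$} if there are
estimators $\vartheta_N$ such that
$e_N(\theta):=N^{p/4}\big(R_p(\vartheta_N,\theta)-R_p(\mle,\theta)\big)$
satisfies
\[
 \limsup_{N\to\infty}\sup_{\theta\in[-1,1]}e_N(\theta)\leq0
 \quad\text{and}\quad
 \limsup_{N\to\infty}\sup_{\theta\in E}e_N(\theta)<0.
\]
\end{definition}

The first condition is uniform in $\theta$, so it rules out Hodges'
estimator.

A set is \emph{$\varrho$-separated} if its points are at mutual distances
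at least $\varrho$. The \emph{Assouad dimension} $\dim_AE$ of $E\subset\RR$
is the infimum of the $d\geq0$ for which there is a constant $C_0$ with the
following property: for all $\varrho>0$ and $R\geq1$, a $\varrho$-separated
subset of $E$ has at most $C_0R^d$ points in any interval of length
$R\varrho$. It is invariant under bi-Lipschitz maps~\cite{fraser}.

\begin{theorem}[Dimension threshold]\label{thm:assouad}
Let $1\leq p<2$ and let $E$ be a non-empty set with closure in $(-1,1)$.
The MLE is improvable on $E$ if and only if
\[
 \dim_AE<p-1.
\]
\end{theorem}

\begin{remark}
For $p=1$, the MLE is improvable on no such set. For $1<p<2$, it is
improvable on every non-empty finite subset of $(-1,1)$ and on
$\{2^{-k}:k\geq1\}$. It is not improvable on $\{1/k:k\geq2\}$, whose
Assouad dimension is $1$. It is improvable on a middle-third Cantor set
inside $(-1,1)$ exactly when $p>1+\log2/\log3$.
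\end{remark}

\subsection{The attainable mean squared errors}

Let $\cI_N$ be a partition of $[-1,1]$ into $\lceil N^{1/4}\rceil$
intervals of equal length, and let $I(\theta)\in\cI_N$ be the interval
that contains $\theta$. A \emph{code} is a family
$(\Pi_I)_{I\in\cI_N}$ of positive numbers with sum~$1$. The numbers
$\log(1/\Pi_I)$ are then codeword lengths satisfying Kraft's inequality.

\begin{theorem}[Kraft inequality]\label{thm:kraft}
There is an absolute constant $C$ such that the following holds for every
$N\geq1$.
\begin{enumerate}
\item For every estimator $\vartheta$, there is a code $\Pi$ such that
\[
 R_2(\vartheta,\theta)\geq\sqrt{\frac{8}{\pi N}}
 \Big(s(\theta)^2\log\frac1{\Pi_{I(\theta)}}-C\Big)
 \quad\text{for all }\theta\in[-1,1].
\]
\item For every code $\Pi$, there is an estimator $\vartheta$ such that
\[
 R_2(\vartheta,\theta)\leq\sqrt{\frac{8}{\pi N}}
 \Big(s(\theta)^2\log\frac1{\Pi_{I(\theta)}}+C\Big)
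 \quad\text{for all }\theta\in[-1,1].
\]
\end{enumerate}
\end{theorem}

We write $\overline{\dim}_B$ for the upper box dimension.

\begin{corollary}\label{cor:box}
\begin{enumerate}
\item Let $E$ be a non-empty set with closure in $(-1,1)$. Every sequence
of estimators satisfies
\[
 \limsup_{N\to\infty}\sup_{\theta\in E}
 \frac{R_2(\vartheta_N,\theta)}{R_2(\mle,\theta)}
 \geq\overline{\dim}_BE.
\]
Equality holds for a sequence that also satisfies
\begin{equation}\label{eq:free}
 R_2(\vartheta_N,\theta)\leq R_2(\mle,\theta)+CN^{-1/2}
 \quad\text{for all }N\geq1,\ \theta\in[-1,1].
\end{equation}
\item If $E\subset[-1,1]$ is countable, there is a sequence
satisfying~\eqref{eq:free} such that
$R_2(\vartheta_N,\theta)=O(N^{-1/2})$ at each fixed $\theta\in E$.
\end{enumerate}
\end{corollary}

\begin{remark}
For $p=2$, the logarithm comes from the paths whose local time $L_N$ lies
between $1$ and $\sqrt N$, each dyadic range making a comparable
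contribution. For $p<2$, the leading term comes from typical paths, with
$L_N$ of order $\sqrt N$. We have not optimized the size of the gain in
Theorem~\ref{thm:assouad} or the constants in the remainders, and we make
no claim about moderate sample sizes.
\end{remark}

\subsection{Reduction to a Gaussian model}

In the model $\cG_N$, the parameter is $v\in\RR$ and one observes
\[
 \lambda:=\sqrt N|G'|\quad\text{and}\quad W:=v+G/\sqrt\lambda.
\]
A \emph{rule} is a measurable function $\delta(\lambda,W)$. Its risk is
$\rho_N(\delta,v):=\EE|\delta(\lambda,W)-v|^p$. The two models are linked
by the increasing bounded function
\[
 u(\theta):=\int_0^\theta\frac{\mathrm{d}x}{s(x)},\qquad\theta\in[-1,1].
\]
With $\gamma:=1/26$, we set
\[
 \epsilon_N:=\sum_{a\in\{1,2,4,\dotsc\}}a^{-p/2-\gamma}\min(1,a/\sqrt N).
\]
Then $\epsilon_N\geq N^{-1/2}$. Moreover, $\epsilon_N=o(N^{-p/4})$ if
$p<2$, and $\epsilon_N=O(N^{-1/2})$ if $p=2$.

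\begin{theorem}[Transfer of risks]\label{thm:transfer}
Let $1\leq p\leq2$ and $N\geq1$.
\begin{enumerate}
\item For every estimator $\vartheta$, there is a bounded rule $\delta$
such that for all $\theta\in[-1,1]$,
\[
 s(\theta)^p\rho_N(\delta,u(\theta))\leq R_p(\vartheta,\theta)+C\epsilon_N.
\]
\item For every rule $\delta$ with finite risk, there is an estimator
$\vartheta$ such that for all $\theta\in[-1,1]$,
\[
 R_p(\vartheta,\theta)\leq s(\theta)^p\rho_N(\delta,u(\theta))+C\epsilon_N.
\]
\item For all $\theta\in[-1,1]$,
$\big|R_p(\mle,\theta)-s(\theta)^p\,\EE|G|^p\,\EE\min(1,\lambda^{-p/2})\big|
\leq C\epsilon_N$.
\end{enumerate}
\end{theorem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The likelihood given the absolute values}\label{sec:cond}

\subsection{The chain of signs}\label{sec:signs}

Let $Y_t:=|X_t|$, $Y:=(Y_0,\dotsc,Y_N)$ and $\sigma_i:=\sgn X_i$.
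For $a,b\geq0$, set
\[
 \bar f(a,b):=\phi(a-b)+\phi(a+b),\qquad
 q(a,b):=\frac{2\phi(a+b)}{\bar f(a,b)}\in(0,1].
\]
We write $q_i:=q(Y_{i-1},Y_i)$ and $Q:=\sum_{i=1}^Nq_i$. Since $q_1=1$,
we have $Q\geq1$. For two signs $\sigma,\sigma'$, the density factorizes as
$f_\theta(\sigma a,\sigma'b)=\bar f(a,b)K_{\theta,q(a,b)}(\sigma,\sigma')$,
where
\[
 K_{\theta,q}(\sigma,\sigma'):=(1-q)\ind{\sigma=\sigma'}+q\,\nu_\theta(\sigma'),
 \qquad \nu_\theta(\sigma):=\frac{1+\sigma\theta}2.
\]
This is the discrete form of the construction of the SBM by flipping
excursions~\cite{lejay_sbm}. The law of $Y$ does not depend on $\theta$.
Given $Y$, the signs form a Markov chain with kernels $K_{\theta,q_i}$.
We denote its law by $P_\theta$ and the expectation by $E_\theta$.
For notational convenience, we add an unobserved $\sigma_0$ with law
$\nu_\theta$, which has no effect as $q_1=1$. Each $\sigma_i$ has law
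$\nu_\theta$, and under $P_\theta$,
\begin{equation}\label{eq:cov}
 \Cov(\sigma_{i-1},\sigma_{k-1})=(1-\theta^2)\prod_{i\leq l<k}(1-q_l),
 \qquad i\leq k.
\end{equation}
The kernels are affine in $\theta$, and the log-likelihood is strictly
concave.

The Fisher information of $K_{\theta,q}(\sigma,\cdot)$ is
\[
 \iota_\theta(q,\sigma)=\frac{q}{(1-\sigma\theta)(2-q+q\sigma\theta)}
 \leq\frac q{1-\theta^2}.
\]
We normalize its mean as
\[
 j_\theta(q):=(1-\theta^2)\sum_{\sigma=\pm1}\nu_\theta(\sigma)\iota_\theta(q,\sigma)
 =\frac q2\sum_{b=1\pm\theta}\frac{b^2}{2(1-q)+qb},
\]
extended by continuity to $\theta=\pm1$. The last denominator lies in
$[b,2]$, and the derivative in $b$ of the last fraction lies in $[0,2]$.
Hence
\begin{equation}\label{eq:j}
 q/2\leq j_\theta(q)\leq q,\qquad|\partial_\theta j_\theta(q)|\leq q,
 \qquad j_1(q)=q.
\end{equation}
For a function $\chi$ on $(0,1]$, let
$\langle\chi\rangle:=2\iint_{\RR_+^2}\chi(q(a,b))\bar f(a,b)\vd a\vd b$.
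Then $\langle j_1\rangle=\sqrt{8/\pi}$, and~\eqref{eq:s} reads
$s(\theta)^2=(1-\theta^2)/\langle j_\theta\rangle$. By~\eqref{eq:j}, $s^2$
is Lipschitz on $[-1,1]$ and comparable to $1-\theta^2$.

Let $\eta$ be the inverse of $u$, extended by the constants $\pm1$ to a
non-decreasing function on~$\RR$. Then $\eta'=s\circ\eta$ on $\RR$, and
$\eta''=\frac12(s^2)'\circ\eta$ in the interior of the range of $u$.
So $\eta'$ is Lipschitz, and
\begin{equation}\label{eq:eta}
 \big|\eta(w)-\theta-s(\theta)(w-u(\theta))\big|\leq C(w-u(\theta))^2,
 \qquad w\in\RR,\ \theta\in[-1,1].
\end{equation}
We write $\widehat u:=u(\mle)$.

\begin{lemma}\label{lem:tail}
For all $Y$, $\theta\in[-1,1]$ and $x>0$, we have
$P_\theta(|\widehat u-u(\theta)|\geq x)\leq Ce^{-cQx^2}$.
In particular, $E_\theta|\mle-\theta|^p\leq CQ^{-p/2}$.
\end{lemma}

\begin{proof}
If $\theta'$ lies between $\theta$ and $\mle$, concavity shows that the
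likelihood at $\theta'$ is at least the one at $\theta$. This event has
$P_\theta$-probability at most
$\mathcal A:=\sum_\sigma\sqrt{P_\theta(\sigma)P_{\theta'}(\sigma)}$,
the sum being over all sign sequences. It thus suffices to prove that
$\mathcal A\leq C\exp(-cQ(u(\theta)-u(\theta'))^2)$. By continuity, we may
assume $|\theta|,|\theta'|<1$.

Let $m:=\sqrt{\nu_\theta\nu_{\theta'}}$ and
$\bar\nu:=(\nu_\theta+\nu_{\theta'})/2$. Entry by entry,
\[
 \sqrt{K_{\theta,q}K_{\theta',q}}\leq(1-q)\mathrm{Id}+q\mathsf A,
 \qquad
 \mathsf A:=\begin{pmatrix}\bar\nu(+)&m(-)\\ m(+)&\bar\nu(-)\end{pmatrix}.
\]
The matrix $\mathsf A$ is self-adjoint in $L^2(m)$ and has trace $1$.
Write $\theta=\sin\alpha$ and $\theta'=\sin\alpha'$ with
$|\alpha|,|\alpha'|<\pi/2$. Then
\[
 4\det\mathsf A=1-\cos(\alpha-\alpha')-\frac{(\theta-\theta')^2}4
 \geq\sin^2\frac{\alpha-\alpha'}2\geq c\,(u(\theta)-u(\theta'))^2.
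\]
The eigenvalues of $\mathsf A$ therefore lie in $[0,1-\det\mathsf A]$.
As $m$ has mass at most $1$,
\[
 \mathcal A\leq\Big(1,\prod_{i=2}^N\big((1-q_i)\mathrm{Id}+q_i\mathsf A\big)1\Big)_{L^2(m)}
 \leq e^{-(Q-1)\det\mathsf A}.
\]
This proves the first bound. The second follows since $\eta$ is Lipschitz.
\end{proof}

\subsection{Information and local time}

We enlarge the data by a variable $\lambda$, drawn from the conditional
law of $L_N$ given $Y$, conditionally independently of the signs.
This does not require knowing $\theta$. The pair $(Y,\lambda)$ has the law
of $(Y,L_N)$, so $\lambda$ has the same law as in $\cG_N$. We set
\[
 \Delta:=\sup_{\theta\in[-1,1]}
 \Big|\sum_{i=1}^Nj_\theta(q_i)-\langle j_\theta\rangle\lambda\Big|.
\]
We need to control $\Delta$ even on the rare event that $\lambda$ is small.

\begin{lemma}\label{lem:local}
For all $N\geq1$ and $a\geq1$,
\begin{enumerate}
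\item $\EE[e^\lambda\mid Y]\leq e^{4Q}$ and $\PP(Q\leq a)\leq Ca/\sqrt N$;
\item $\EE[\Delta\ind{\lambda\leq a}]\leq C\sqrt a\,\min(1,a/\sqrt N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may take $\lambda=L_N$ and $Y_t=|\beta_t|$, where $\beta$ is a Brownian
motion with local time $L$ at~$0$. In this proof, $\PP^x$ and $\EE^x$ refer
to $\beta_0=x$. By L\'evy's theorem and the reflection principle, for
$b,l\geq0$,
\begin{equation}\label{eq:joint}
 \PP^x(Y_1\in\mathrm db,\ L_1>l)=2\phi(|x|+b+l)\vd b,\qquad
 \PP^x(L_t\leq l)\leq\frac{|x|+l}{\sqrt t}.
\end{equation}

(i) Given $Y$, the increments $L_i-L_{i-1}$ are independent, and
$\PP(L_i-L_{i-1}>l\mid Y)\leq q_ie^{-l^2/2}$ by~\eqref{eq:joint}.
As $\int_0^\infty e^{l-l^2/2}\vd l\leq4$, we get
$\EE[e^\lambda\mid Y]\leq\prod_i(1+4q_i)\leq e^{4Q}$.
On $\{Q\leq a\}$, it follows that $\PP(\lambda>5a\mid Y)\leq e^{-a}\le1/2$.
Thus $\PP(Q\leq a)\leq2\PP(\lambda\leq5a)\leq Ca/\sqrt N$.

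(ii) Let $\chi$ be measurable with $|\chi(q)|\leq q$. Set
\[
 d_i:=\chi(q_i)-\langle\chi\rangle(L_i-L_{i-1}),\qquad
 D_k:=\sum_{i=1}^kd_i,\qquad D_k^*:=\max_{i\leq k}|D_i|.
\]
It suffices to prove the bound for $|D_N|$ in place of $\Delta$, with a
constant independent of $\chi$. Indeed, by~\eqref{eq:j}, we may then apply
it to $j_0$ and to $\partial_\theta j_\theta$, and integrate in $\theta$.

Let $\tau$ be the first integer $k$ with $L_k>a$. The strong Markov
property, applied when $L$ first exceeds $a$, gives $\EE^xL_\tau\leq a+1$.
By the It\^o--Tanaka formula,
$e^{-Y_t}+L_t-\frac12\int_0^te^{-Y_z}\vd z$ is a martingale. Since
$e^{-|x|}\leq C\,\EE^x\int_0^1e^{-Y_z}\vd z$, optional stopping yields
\begin{equation}\label{eq:green}
 \sup_x\EE^x\sum_{0\le i<\tau}e^{-Y_i}\leq Ca.
\end{equation}
By~\eqref{eq:joint}, we also have
\begin{equation}\label{eq:d1}
 \EE^x\big[(1+Y_1)|d_1|+d_1^2\big]\leq Ce^{-x^2/2}.
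\end{equation}

The function $g(x):=\EE^xd_1$ is even. Its integral is zero, because
$\int\EE^xL_1\vd x=1$. By~\eqref{eq:d1}, its Fourier transform $\widehat g$
is entire and bounded by $C$ on the strip $|\operatorname{Im}\xi|\leq1$.
It vanishes to second order at $0$. The only zero of $e^{\xi^2/2}-1$ in the
strip is a double zero at $0$. Shifting the contour to
$\operatorname{Im}\xi=\pm1$ shows that the inverse Fourier transform $w_1$
of $\widehat g(\xi)/(e^{\xi^2/2}-1)$ is bounded by $Ce^{-|x|}$. Hence
$w:=g+w_1$ satisfies
\[
 w-w*\phi=g,\qquad |w(x)|\leq Ce^{-|x|}.
\]
So $D_k+w(\beta_k)$ is a martingale, whose $i$-th increment has conditional
variance at most $Ce^{-Y_{i-1}}$. Doob's inequality, \eqref{eq:green}
and~\eqref{eq:d1} give
\begin{equation}\label{eq:doob}
 \sup_x\EE^xD^*_\tau\leq C\sqrt a,\qquad
 \sup_x\EE^x\sum_{i=1}^\tau Y_i|d_i|\leq Ca.
\end{equation}
As $\{L_N\leq a\}=\{N<\tau\}$, this proves the claim when $a\geq\sqrt N$.

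Now let $a<\sqrt N$ and $m:=\lfloor N/2\rfloor\geq1$. By the Markov
property at time $m$ and~\eqref{eq:doob},
\[
 \EE\big[|D_N-D_m|\ind{L_N\leq a}\big]\leq C\sqrt a\;\PP(L_m\leq a)
 \leq Ca^{3/2}/\sqrt N.
\]
For $D_m$, we use the Az\'ema--Yor martingale
$A_t:=(Y_t+a-L_t)\ind{L_t\leq a}$, which is the Brownian motion $a+Y_t-L_t$
stopped at $0$. By~\eqref{eq:joint}, the conditional probability of
$\{L_N\leq a\}$ given the path up to time $m$ is at most $CA_m/\sqrt N$.
Finally, by~\eqref{eq:doob},
\[
 \EE[D_m^*A_m]=\sum_{i=1}^m\EE\big[(D^*_i-D^*_{i-1})A_i\big]
 \leq a\,\EE D^*_\tau+\EE\sum_{i=1}^\tau Y_i|d_i|\leq Ca^{3/2}.
 \qedhere
\]
\end{proof}

We call $(Y,\lambda)$ \emph{regular} if $\lambda\geq\lambda_0$ and
$\Delta\leq\lambda^{3/4}$, where $\lambda_0$ is a sufficiently large
absolute constant. Taking $\theta=1$ in the definition of $\Delta$ shows
that regular pairs satisfy $\lambda\leq Q\leq2\lambda$.

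\begin{lemma}\label{lem:irregular}
We have $\EE\min(1,\lambda^{-p/2-\gamma})\leq C\epsilon_N$ and
\[
 \EE\Big[\big(\min(1,\lambda^{-p/2})+Q^{-p/2}\big)
 \ind{(Y,\lambda)\text{ \rm not regular}}\Big]\leq C\epsilon_N.
\]
\end{lemma}

\begin{proof}
Split the range of $\lambda$ into $[0,1]$ and the dyadic intervals
$[a,2a]$. The first bound follows from
$\PP(\lambda\leq2a)\leq2\min(1,a/\sqrt N)$. Next,
$\PP(\lambda<\lambda_0)\leq C/\sqrt N$, and Lemma~\ref{lem:local}(ii) gives
\[
 \PP(a\leq\lambda\leq2a,\ \Delta>\lambda^{3/4})
 \leq Ca^{-1/4}\min(1,a/\sqrt N).
\]
This handles the term $\min(1,\lambda^{-p/2})$. For the last term, note
that $Q^{-p/2}\leq5\min(1,\lambda^{-p/2})+\ind{\lambda>5Q}$. By
Lemma~\ref{lem:local}(i), $\PP(\lambda>5Q)\leq\EE e^{-Q}\leq C/\sqrt N$.
\end{proof}

\subsection{Gaussian approximation}

Fix a regular pair $(Y,\lambda)$. For $\theta\in[-1,1]$, we write
\[
 v:=u(\theta),\qquad\widehat h:=\sqrt\lambda(\widehat u-v),\qquad
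 W:=v+G/\sqrt\lambda,\qquad r:=\lambda^{-1/2}\log\lambda.
\]
By Lemma~\ref{lem:tail}, for every $\theta\in[-1,1]$,
\begin{equation}\label{eq:conc}
 P_\theta(|\widehat u-v|>r)\leq C\lambda^{-2}.
\end{equation}
We call $\theta$ \emph{interior} if $1-\theta^2\geq\lambda^{-1/2}$.
The next lemma compares the two experiments in the sense of Le~Cam, with a
polynomial rate.

\begin{lemma}\label{lem:lecam}
There are randomizations $W\mapsto\sigma^*$ and $\sigma\mapsto W^*$,
depending measurably on $(Y,\lambda)$ and not on $\theta$, such that for
every interior $\theta$,
\begin{enumerate}
\item $\sup_x|P_\theta(\widehat h\leq x)-\PP(G\leq x)|\leq C\lambda^{-1/12}$;
\item the law of $\sigma^*$ is within $C\lambda^{-1/25}$ of $P_\theta$ in
total variation, and the law of $W^*$ under $P_\theta$ is within
$C\lambda^{-1/25}$ of that of $W$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The score.} The variables
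$\xi_i:=s(\theta)\lambda^{-1/2}\partial_\theta\log K_{\theta,q_i}(\sigma_{i-1},\sigma_i)$
are martingale differences under $P_\theta$. They satisfy
$|\xi_i|\leq C((1-\theta^2)\lambda)^{-1/2}\leq C\lambda^{-1/4}$.
Their conditional variances are
$V_i=s(\theta)^2\iota_\theta(q_i,\sigma_{i-1})/\lambda\leq Cq_i/\lambda$.
Regularity gives $\sum_iE_\theta V_i=1+O(\lambda^{-1/4})$.
Each $V_i$ is an affine function of $\sigma_{i-1}$, and
$\sum_{k\geq i}q_k\prod_{i\leq l<k}(1-q_l)\leq1$. So~\eqref{eq:cov} shows
that $\sum_iV_i$ has variance at most $CQ/\lambda^2\le C/\lambda$.
Therefore
\[
 \zeta:=\sum_iE_\theta\xi_i^4+E_\theta\Big(\sum_iV_i-1\Big)^2\leq C\lambda^{-1/2},
 \qquad
 E_\theta\Big(\sum_i\xi_i^2-1\Big)^2\leq2\zeta.
\]
The Heyde--Brown inequality (\cite{hb}, \cite[Theorem~1]{haeusler}) states
that, for any finite martingale difference sequence, the Kolmogorov
distance between $Z:=\sum_i\xi_i$ and $G$ is at most $C\zeta^{1/5}$, with
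$C$ absolute. Here this is $O(\lambda^{-1/10})$. With~\eqref{eq:conc} and
Chebyshev's inequality, the event
\[
 \Omega_\theta:=\Big\{|Z|\leq\log\lambda,\ |\widehat h|\leq\log\lambda,\
 \Big|\sum_i\xi_i^2-1\Big|\leq\lambda^{-1/5}\Big\}
\]
has probability at least $1-C\lambda^{-1/10}$.

\emph{The likelihood.} Let $|h|\leq3\log\lambda$ and
$\theta':=\eta(v+h/\sqrt\lambda)$. By~\eqref{eq:eta},
$\theta'-\theta=s(\theta)h'/\sqrt\lambda$ with
$h'=h+O(\lambda^{-1/4}\log^2\lambda)$. As the kernels are affine in
$\theta$, we have on $\Omega_\theta$
\[
 \log\frac{P_{\theta'}(\sigma)}{P_\theta(\sigma)}
 =\sum_i\log(1+h'\xi_i)=hZ-\frac{h^2}2+O(\lambda^{-1/6}).
\]
Comparing $h=\widehat h$ with $h=Z$ gives
$|\widehat h-Z|\leq C\lambda^{-1/12}$ on $\Omega_\theta$, which proves~(i).
It also shows that, for $\lambda_0$ large, $\Omega_\theta$ is contained in
the set $\Gamma$ of the sign sequences such that
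\begin{equation}\label{eq:Gamma}
 \Big|\log\frac{P_{\theta'}(\sigma)}{P_{\mle}(\sigma)}
 +\frac\lambda2\big(u(\theta')-\widehat u\big)^2\Big|\leq\lambda^{-1/13}
 \quad\text{whenever }|u(\theta')-\widehat u|\leq2r.
\end{equation}
The set $\Gamma$ does not depend on $\theta$.

\emph{The randomizations.} Cut $\RR$ into consecutive intervals $J$ of
length $\lambda^{-1/2-1/24}$, starting from~$0$. Let
$\Gamma_J:=\Gamma\cap\{\widehat u\in J\}$. If $\widehat u\in J$, draw $W^*$
uniformly in $J$. If $W\in J$, draw $\sigma^*$ in $\Gamma_J$ with weights
proportional to $\max_{\theta'}P_{\theta'}(\sigma)$, and take a fixed
sequence if $\Gamma_J$ is empty.

Call $J$ \emph{near} if it meets $[v-r,v+r]$. The variables $\widehat u$
and $W$ fall outside the near intervals with probability $O(\lambda^{-2})$.
There are $O(\lambda^{1/24}\log\lambda)$ near intervals, so by~(i),
\[
 P_\theta(\Gamma^c)+\sum_{J\text{ near}}
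 \big|P_\theta(\widehat u\in J)-\PP(W\in J)\big|
 \leq C\lambda^{-1/24}\log\lambda.
\]
On a near interval, $w\mapsto\lambda(v-w)^2/2$ varies by at most
$2\lambda^{-1/24}\log\lambda$. Hence the law of $W$ given $W\in J$ is
uniform up to a factor $1+O(\lambda^{-1/24}\log\lambda)$.
By~\eqref{eq:Gamma} with $\theta'=\theta$, the law
$P_\theta(\,\cdot\mid\Gamma_J)$ equals the law of $\sigma^*$ given $W\in J$
up to such a factor, whenever $\Gamma_J\ne\emptyset$. Summing over $J$
proves~(ii).
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The limiting model}\label{sec:limit}

In this section, $1\leq p<2$. The model $\cG_N$ is a rescaling of $\cG_1$:
each rule $\delta$ in $\cG_1$ corresponds to a rule in $\cG_N$ with risk
$N^{-p/4}\rho_1(\delta,N^{1/4}v)$, and conversely. We work in $\cG_1$ and
call its parameter $h$. The rule $W$ has constant risk $\kappa_p$.

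The variable $t:=\sqrt\lambda$ has density $4t\phi(t^2)$. We write a rule
as $\delta=W+a(t,W)/t$, and set
\[
 \omega(t):=4t^{1-p}\phi(t^2),\qquad \Psi_a(z):=|z+a|^p-|z|^p.
\]
The \emph{gain} of the rule is
\begin{equation}\label{eq:gain}
 \Gain(h):=\kappa_p-\rho_1(\delta,h)
 =-\int_0^\infty\omega(t)\,\EE\big[\Psi_{a(t,h+G/t)}(G)\big]\vd t.
\end{equation}

\subsection{A shrinkage rule}

We pull $W$ towards each point of a sparse set. For a given $t$, this loses
at distance of order $1/t$ from the point. That loss is paid by the gains
at smaller values of $t$.

\begin{proposition}\label{prop:shrink}
Let $0<d<p-1$. Let $F\subset\RR$ be a finite set with at most $C_0R^d$
points in each interval of length $R\geq1$. There is a rule such that
\[
 \Gain(h)\geq c\sum_{x\in F}(1+|h-x|)^{p-2-d}\quad\text{for all }h\in\RR,
\]
where $c>0$ depends only on $p$, $d$ and $C_0$.
\end{proposition}

\begin{proof}
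Constants may depend on $p,d,C_0$. Let $\beta:=p-1-d\in(0,1)$ and
$b(z):=ze^{-z^2/2}$. For $\varepsilon>0$, define
\[
 a(t,w):=-\varepsilon\,\frac{t^{-\beta}}{\omega(t)}\,\ind{t\leq1}
 \sum_{x\in F}b\big(t(w-x)\big).
\]
For $t\leq1$, we have $t^{-\beta}/\omega(t)\leq Ct^d$. Cutting $\RR$ into
intervals of length $1/t$ gives $\sum_{x}|b(t(w-x))|\leq Ct^{-d}$. So
$|a|\leq C\varepsilon$, and
\[
 \omega(t)a(t,w)^2\leq C\varepsilon^2t^{-\beta}\sum_{x\in F}|b(t(w-x))|.
\]
The inequality $|1+y|^p\leq1+py+Cy^2$ yields
\[
 \Psi_a(z)\leq p|z|^{p-1}\sgn(z)\,a+C|z|^{p-2}a^2.
\]
Since $p>1$, we have $\EE[|G|^{p-2}|b(y+G)|]\leq Ce^{-y^2/8}$. Let
\[
 H(y):=p\int_0^\infty z^{p-1}\phi(z)
 \big(e^{-(y-z)^2/2}-e^{-(y+z)^2/2}\big)\vd z,
\]
so that $H'(y)=p\,\EE[|G|^{p-1}\sgn(G)\,b(y+G)]$. By~\eqref{eq:gain},
\begin{equation}\label{eq:gain2}
 \Gain(h)\geq\sum_{x\in F}\int_0^1t^{-\beta}
 \Big(\varepsilon H'\big(t(h-x)\big)-C\varepsilon^2e^{-t^2(h-x)^2/8}\Big)\vd t.
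\end{equation}
The function $H$ is odd and positive on $(0,\infty)$, and $H'(0)>0$. So
$H(y)\geq cy$ on $[0,1]$. For $y>0$, an integration by parts gives
\begin{align*}
 \int_0^1t^{-\beta}H'(ty)\vd t
 &=\frac{H(y)}y+\frac\beta y\int_0^1t^{-\beta-1}H(ty)\vd t\\
 &\geq c\int_0^{\min(1,1/y)}t^{-\beta}\vd t\geq c(1+|y|)^{\beta-1}.
\end{align*}
The final bound extends to all $y$ by parity and continuity. On the other
hand, $\int_0^1t^{-\beta}e^{-t^2y^2/8}\vd t\leq C(1+|y|)^{\beta-1}$.
It remains to take $\varepsilon$ small in~\eqref{eq:gain2}.
\end{proof}

\subsection{A Hardy inequality for the gain}

For a Lipschitz function $\psi$ with compact support, let
\[
 \cE(\psi):=\int_0^\infty\|\psi(\cdot+y)-\psi\|_{L^2(\RR)}^2\;y^{p-3}\vd y.
\]
Up to a constant, this is the Dirichlet form of the symmetric stable
process of index $2-p$. This process is transient exactly when $p>1$, and
$p-1$ is then the critical dimension of its polar sets. This explains the
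threshold in Theorem~\ref{thm:assouad}.

\begin{proposition}\label{prop:hardy}
For every rule, there is a $C$-Lipschitz function $g\geq\Gain$ such that
$\int g\psi^2\leq C\cE(\psi)$ for all Lipschitz functions $\psi$ with
compact support. The constant $C$ does not depend on the rule.
\end{proposition}

\begin{proof}
Choose $a_0$ such that $\EE\min(|G+a|^p,5)\geq4$ for $|a|>a_0$. Set
\[
 \widetilde\Psi_a(z):=
 \begin{cases}
 \Psi_a(z)&\text{if }|a|\leq a_0,\\
 \min(|z+a|^p,5)-|z|^p&\text{if }|a|>a_0.
 \end{cases}
\]
Define $g$ by the right-hand side of~\eqref{eq:gain}, with $\widetilde\Psi$
in place of $\Psi$. Then $g\geq\Gain$. The functions $\widetilde\Psi_a$ are
locally Lipschitz, and
$|\widetilde\Psi_a(z)|+|\widetilde\Psi_a'(z)|\leq C(1+z^2)$ almost
everywhere, uniformly in $a$. Hence
\[
 \EE\big[\widetilde\Psi_{a(t,h+G/t)}(G)\big]
 =\int_\RR\big(\widetilde\Psi_{a(t,w)}\phi\big)\big(t(w-h)\big)\,t\vd w
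\]
is bounded by $C$ and is $Ct$-Lipschitz in $h$. As
$\int(1+t)\omega(t)\vd t<\infty$, the function $g$ is $C$-Lipschitz.

We claim that for all $a,m\in\RR$ and all bounded measurable $e$,
\begin{equation}\label{eq:blyth}
 -\EE\big[(m+e(G))^2\,\widetilde\Psi_a(G)\big]\leq C\,\EE\big[(1+G^2)e(G)^2\big].
\end{equation}
Let first $|a|\leq a_0$. The function $a\mapsto\EE|G+a|^p$ is even, with a
continuous positive second derivative. So $\EE\Psi_a(G)\geq ca^2$.
Moreover, $|\Psi_a(z)|\leq C|a|(1+|z|)$ and $-\Psi_a(z)\leq|z|^p$.
The left-hand side of~\eqref{eq:blyth} is thus at most
\[
 -cm^2a^2+C|ma|\,\EE\big[(1+|G|)|e(G)|\big]+\EE\big[|G|^pe(G)^2\big].
\]
Maximizing over $|ma|$ and using the Cauchy--Schwarz inequality
gives~\eqref{eq:blyth}. For $|a|>a_0$, we use
$m^2/2-e^2\leq(m+e)^2\leq2m^2+2e^2$ and $\EE|G|^p\leq1$. The left-hand side
is then at most $2m^2-2m^2+\EE[(2|G|^p+5)e(G)^2]$. The claim follows.

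Now substitute $w=h+G/t$ and apply~\eqref{eq:blyth} with $m=\psi(w)$ and
$e(z)=\psi(w-z/t)-\psi(w)$:
\begin{align*}
 \int g\psi^2
 &=-\int_0^\infty\omega(t)\int_\RR
 \EE\big[\psi(w-G/t)^2\,\widetilde\Psi_{a(t,w)}(G)\big]\vd w\vd t\\
 &\leq C\,\EE\Big[(1+G^2)\int_0^\infty t^{1-p}
 \|\psi(\cdot-G/t)-\psi\|_{L^2}^2\vd t\Big].
\end{align*}
With $y=|G|/t$, the last integral equals $|G|^{2-p}\cE(\psi)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:transfer} and Proposition~\ref{prop:mle}}

In $\cG_N$, we may draw $Y$ from its conditional law given $\lambda$,
conditionally independently of $W$. Both models then contain a pair
$(Y,\lambda)$ with the same law. We build randomized procedures and compare
their risks given this pair. The randomization is removed at the end by
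Jensen's inequality.

If the pair is not regular, we use in~(i) the rule $W\ind{\lambda\geq1}$,
and in~(ii) the MLE. Their conditional risks are at most
$C\min(1,\lambda^{-p/2})$ and $CQ^{-p/2}$. By Lemma~\ref{lem:irregular},
such pairs contribute $O(\epsilon_N)$ to each of the three statements.
By the same lemma, it remains to prove the conditional statements for a
regular pair with an error $O(r^p\lambda^{-1/25})$, since this is
$O(\lambda^{-p/2-\gamma})$. We use the following consequence
of~\eqref{eq:eta}:
\begin{equation}\label{eq:loss}
 |\eta(w)-\theta|^p=s(\theta)^p|w-v|^p+O(r^{p+1})
 \quad\text{if }|w-v|\leq2r.
\end{equation}
Note also that $s(\theta)^p\leq C\lambda^{-1/4}$ when $\theta$ is not
interior.

(i) Let $\vartheta^*$ be the estimator $\vartheta$ evaluated at
$(Y,\sigma^*)$. Let $\delta$ be the projection of $u(\vartheta^*)$ onto
$[W-r,W+r]$. The event $|W-v|>r$, on which $|\delta-v|\leq2|W-v|$,
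contributes $O(\lambda^{-2})$ to the risk. Otherwise, $\delta$ lies between
$v$ and $u(\vartheta^*)$, and $|\delta-v|\leq2r$. If $\theta$ is not
interior, $s(\theta)^p|\delta-v|^p\leq C\lambda^{-1/4}r^p$ and we are done.
If $\theta$ is interior, \eqref{eq:loss} gives
\[
 s(\theta)^p|\delta-v|^p\leq\min(|\vartheta^*-\theta|,Cr)^p+Cr^{p+1}.
\]
By Lemma~\ref{lem:lecam}(ii), the right-hand side has expectation at most
$E_\theta|\vartheta-\theta|^p+Cr^p\lambda^{-1/25}$. A last projection onto
$u([-1,1])$ makes the rule bounded and does not increase its risk there.

(ii) Let $w$ be the projection of $\delta(\lambda,W^*)$ onto
$[\widehat u-r,\widehat u+r]$, and let $\vartheta:=\eta(w)$. Outside the
event in~\eqref{eq:conc}, we get from~\eqref{eq:loss} that
\[
 |\vartheta-\theta|^p\leq s(\theta)^p\min(|\delta(\lambda,W^*)-v|,2r)^p+Cr^{p+1}.
\]
If $\theta$ is not interior, the right-hand side is
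$O(\lambda^{-1/4}r^p)$. Otherwise, Lemma~\ref{lem:lecam}(ii) allows us to
replace $W^*$ by $W$ in its expectation, with an error
$O(r^p\lambda^{-1/25})$.

(iii) By~\eqref{eq:conc} and~\eqref{eq:loss},
\[
 E_\theta|\mle-\theta|^p
 =s(\theta)^p\lambda^{-p/2}E_\theta\min(|\widehat h|,\log\lambda)^p+O(r^{p+1}).
\]
For interior $\theta$, the last expectation is
$\EE|G|^p+O(\lambda^{-1/12}\log^p\lambda)$ by Lemma~\ref{lem:lecam}(i).
For the other $\theta$, replacing it by $\EE|G|^p$ costs
$O(\lambda^{-1/4}r^p)$. This proves Theorem~\ref{thm:transfer}.

The density of $\lambda$ is $\sqrt{2/(\pi N)}\,e^{-\ell^2/(2N)}$ on
$\ell>0$. So, up to $O(N^{-1/2})$, the quantity $\EE\min(1,\lambda^{-p/2})$
equals $N^{-p/4}\EE|G'|^{-p/2}$ if $p<2$, and $\log N/\sqrt{2\pi N}$ if
$p=2$. Proposition~\ref{prop:mle} follows from~(iii).\qed

\subsection{Proof of Theorem~\ref{thm:assouad}}

Let $E':=u(E)$. On a neighborhood of the closure of $E$, the map $u$ is
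bi-Lipschitz and $s$ is bounded away from $0$. In particular,
$\dim_AE'=\dim_AE$.

\paragraph*{The condition is sufficient.}
Choose $d$ with $\dim_AE<d<p-1$. Let $F_N$ be a maximal $1$-separated
subset of $N^{1/4}E'$. It satisfies the hypothesis of
Proposition~\ref{prop:shrink} with $C_0$ independent of $N$. Each point of
$N^{1/4}E'$ is within distance $1$ of $F_N$. We thus obtain rules whose
gains are positive on $\RR$, and bounded below on $N^{1/4}E'$ by a positive
constant independent of $N$. Theorem~\ref{thm:transfer}(ii) and
Proposition~\ref{prop:mle} give estimators with
\[
 e_N(\theta)\leq-s(\theta)^p\Gain\big(N^{1/4}u(\theta)\big)+o(1)
\]
uniformly on $[-1,1]$. So the MLE is improvable on $E$.

\paragraph*{The condition is necessary.}
Assume that the MLE is improvable on $E$. Constants may now depend on $E$
and on the improving sequence. Let $V$ be a compact interval contained in
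$u((-1,1))$, whose interior contains the closure of $E'$. We apply
Theorem~\ref{thm:transfer}(i) and Proposition~\ref{prop:mle}, and then
Proposition~\ref{prop:hardy}. This gives $C$-Lipschitz functions $g_N$ with
$\int g_N\psi^2\leq C\cE(\psi)$ such that, for large $N$,
\begin{equation}\label{eq:gN}
 g_N\geq-o(1)\ \text{ uniformly on }N^{1/4}V,\qquad
 g_N\geq c\ \text{ on }N^{1/4}E'.
\end{equation}

Let $M(R,\varrho)$ be the largest cardinality of a $\varrho$-separated
subset of $E'$ contained in an interval of length $R\varrho$. Let
$M(R):=\limsup_{\varrho\to0}M(R,\varrho)$. These are integers in $[1,R+1]$,
so $M(R,\varrho)\leq M(R)$ for $\varrho$ small enough.

Fix $R=2^k$ with $k\geq1$. For small $\varrho$, take
$N:=\lceil\varrho^{-4}\rceil$, so that $1\leq N^{1/4}\varrho\leq2$.
Let $F$ be a set attaining $M(R,\varrho)$, multiplied by $N^{1/4}$.
It is $1$-separated and has diameter at most $2R$. For $1\leq j\leq k$, set
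\[
 \psi_j(h):=\min\big(1,(2-2^{-j}\dist(h,F))^+\big).
\]
Let $\psi$ be a convex combination of the $\psi_j$. It equals $1$ within
distance $1$ of $F$. Its support has measure at most $6R$, and lies in
$N^{1/4}V$ for small $\varrho$. By~\eqref{eq:gN} and the Lipschitz bound,
$g_N\geq c/2$ on disjoint intervals of a fixed length around the points
of $F$. Hence
\begin{equation}\label{eq:count}
 M(R,\varrho)=\#F\leq C\cE(\psi)+o(1)\quad\text{as }\varrho\to0,
\end{equation}
with $C$ independent of $k$.

A maximal $2^{j+1}$-separated subset of $F$ has at most
$M(2^{k-j},2^j\varrho)$ points. The support of $\psi_j$ is within distance
$2^{j+2}$ of this subset. For small $\varrho$, it therefore has measure at
most $2^{j+3}M(2^{k-j})$. Since $0\leq\psi_j\leq1$ and
$|\psi_j'|\leq2^{-j}$, we obtain for $y>0$
\begin{equation}\label{eq:modulus}
 \|\psi_j(\cdot+y)-\psi_j\|_{L^2}
 \leq C\big(2^jM(2^{k-j})\big)^{1/2}\min(1,2^{-j}y).
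\end{equation}

We use~\eqref{eq:count} twice. First take $\psi=\psi_k$.
By~\eqref{eq:modulus}, $\cE(\psi_k)\leq CR^{p-1}$. Thus
$M(2^k)\leq C2^{k(p-1)}$ for all $k\geq0$.

Next take $\psi=k^{-1}\sum_{j=1}^k\psi_j$, and let $\alpha:=2-p\in(0,1]$.
We insert the bound just obtained in~\eqref{eq:modulus} and sum geometric
series:
\begin{align*}
 \|\psi(\cdot+y)-\psi\|_{L^2}
 &\leq\frac{CR^{(p-1)/2}}k\sum_{j=1}^k2^{j\alpha/2}\min(1,2^{-j}y)\\
 &\leq\frac{CR^{(p-1)/2}}k\min\big(y,y^{\alpha/2},R^{\alpha/2}\big).
\end{align*}
Consequently,
\[
 \cE(\psi)\leq\frac{CR^{p-1}}{k^2}\int_0^\infty
 \min(y^2,y^\alpha,R^\alpha)\frac{\mathrm dy}{y^{1+\alpha}}
 \leq\frac{CR^{p-1}}k,
\]
and~\eqref{eq:count} yields $M(2^k)\leq C2^{k(p-1)}/k$.

For $p=1$, this contradicts $M\geq1$, so the MLE is not improvable.
For $p>1$, fix $R=2^k$ so large that $2M(R)=R^d$ with $d<p-1$. For all
small $\varrho$, the part of $E'$ in any interval of length $R\varrho$ can
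be covered by $R^d$ intervals of length $\varrho$. By iteration, its part
in any interval of length $R^m\varrho$ can be covered by $R^{md}$ intervals
of length $\varrho$, as long as $R^m\varrho$ is below a fixed threshold.
Since $E'$ is bounded, longer intervals only cost a constant factor.
Therefore $\dim_AE'\leq d<p-1$.\qed

\subsection{Proof of Theorem~\ref{thm:kraft} and Corollary~\ref{cor:box}}

Here $p=2$. With $c_N:=\sqrt{8/(\pi N)}$, we have $\epsilon_N\leq Cc_N$ and
\begin{equation}\label{eq:rho2}
 \frac{\rho_N(\delta,v)}{c_N}=\frac12\int_0^\infty e^{-\ell^2/(2N)}\,
 \EE\big(\delta(\ell,v+G/\sqrt\ell)-v\big)^2\vd\ell.
\end{equation}

\paragraph*{The lower bound.}
We use the following identity~\cite[Theorem~1]{gsv}. Let $U$ be square
integrable and independent of $G$. Let $\mmse(\ell)$ be the least mean
squared error for estimating $U$ from $U+G/\sqrt\ell$. Then the mutual
information between $U$ and $U+G/\sqrt a$ equals
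$\frac12\int_0^a\mmse(\ell)\vd\ell$.

Let $\delta$ be the rule given by Theorem~\ref{thm:transfer}(i). For
$I\in\cI_N$, set
\[
 x_I:=\inf_{v\in u(I)}\frac{\rho_N(\delta,v)}{c_N},\qquad
 S:=\sum_{I\in\cI_N}e^{-x_I},\qquad\Pi_I:=\frac{e^{-x_I}}S.
\]
Choose $v_I\in u(I)$ with $\rho_N(\delta,v_I)\leq c_N(x_I+1)$. Let $U=v_I$
with probability $\Pi_I$, and let $U':=U+N^{-1/4}G$. We denote Shannon
entropy by $\mathsf H$. By~\eqref{eq:rho2} and the bound
$\mmse(\ell)\leq1/\ell$,
\[
 1+\sum_I\Pi_Ix_I
 \geq\frac12\int_0^{\sqrt N}\Big(1-\frac{\ell^2}{2N}\Big)\mmse(\ell)\vd\ell
 \geq\mathsf H(U)-\mathsf H(U\mid U')-\frac18.
\]
Number the intervals of $\cI_N$ from left to right. Since $\eta$ is
Lipschitz, the numbers of $I(\eta(U))$ and $I(\eta(U'))$ differ by at most
$1+C|G|$. Together with $U'$, this difference determines $U$. An integer
variable with a bounded first absolute moment has bounded entropy, so
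$\mathsf H(U\mid U')\leq C$. As $\mathsf H(U)=\sum_I\Pi_Ix_I+\log S$, we
get $\log S\leq C$. Hence $x_I\geq\log(1/\Pi_I)-C$, and~(i) follows from
$R_2(\vartheta,\theta)\geq c_Ns(\theta)^2x_{I(\theta)}-C\epsilon_N$.

\paragraph*{The upper bound.}
Let $\mu$ be the probability measure that spreads the mass $\Pi_I$
uniformly over $u(I)$, for each $I$. Let $a:=\sqrt N$. For $\ell\leq a$,
let $\delta(\ell,\cdot)$ be the posterior mean for the prior $\mu$.
For $\ell>a$, let $\delta(\ell,w):=w$. The range $\ell>a$ contributes at
most $C$ to~\eqref{eq:rho2}.

For the range $\ell\le a$, we derive the form of the mismatched estimation
identity of~\cite{verdu} that we need. The function
$\Lambda(\ell,z):=\log\int e^{xz-x^2\ell/2}\mu(\mathrm dx)$ satisfies
\[
 \partial_\ell\Lambda+\tfrac12\partial_z^2\Lambda=-\tfrac12(\partial_z\Lambda)^2,
 \qquad\partial_z\Lambda(\ell,z)=\delta(\ell,z/\ell)\ \text{ for }0<\ell\le a,
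\]
and $\partial_z\Lambda$ is bounded. It\^o's formula along
$\ell\mapsto v\ell+B_\ell$ gives
\[
 \frac12\int_0^a\EE\big(\delta(\ell,v+G/\sqrt\ell)-v\big)^2\vd\ell
 =\frac{av^2}2-\EE\Lambda(a,va+B_a).
\]
Let $v=u(\theta)$ and $J:=[v-N^{-1/4},v+N^{-1/4}]$. Restrict the integral
defining $\Lambda$ to $J$ and apply Jensen's inequality. This shows that
the right-hand side is at most $\log(1/\mu(J))+1/2$.

For $|\theta|<1$, the concavity of $x\mapsto1-x^2$ gives
$|u(\theta')-u(\theta)|\leq C|\theta'-\theta|/s(\theta)$ for all
$\theta'\in[-1,1]$. So $u(I(\theta))$ has length at most
$CN^{-1/4}/s(\theta)$, and $\mu(J)\geq c\,s(\theta)\Pi_{I(\theta)}$.
Since $s^2\log(1/s)$ is bounded,
\[
 s(\theta)^2\rho_N(\delta,u(\theta))
 \leq c_N\Big(s(\theta)^2\log\frac1{\Pi_{I(\theta)}}+C\Big).
\]
This also holds at $\theta=\pm1$, where $s$ vanishes.
Theorem~\ref{thm:transfer}(ii) now gives~(ii).\qed

\paragraph*{Proof of Corollary~\ref{cor:box}.}
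By Proposition~\ref{prop:mle},
$R_2(\mle,\theta)=c_N(s(\theta)^2\log\#\cI_N+O(1))$ uniformly in $\theta$.
So any code with $\Pi_I\geq1/(2\#\cI_N)$ for all $I$ yields, through
Theorem~\ref{thm:kraft}(ii), an estimator satisfying~\eqref{eq:free}.

(i) Let $m_N$ be the number of intervals of $\cI_N$ that meet $E$. Then
$\overline{\dim}_BE=\limsup_N\log m_N/\log\#\cI_N$. For any code, one of
these intervals has $\Pi_I\leq1/m_N$. Since $s$ is bounded away from $0$
on $E$, Theorem~\ref{thm:kraft}(i) gives the lower bound. For equality,
take for $\Pi$ the average of the uniform law on $\cI_N$ and the uniform
law on these $m_N$ intervals.

(ii) Let $(\theta_k)_{k\geq1}$ be a sequence in $[-1,1]$ that contains all
the points of $E$. Take for $\Pi$ the average of the uniform law on $\cI_N$
and the law that gives to $I$ the mass $\sum_{k:\,\theta_k\in I}2^{-k}$.
Then $\log(1/\Pi_{I(\theta_k)})\leq(k+1)\log2$ for every $N$.\qed

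\begin{thebibliography}{99}

\bibitem{bh}
A.~Barron and N.~Hengartner.
Information theory and superefficiency.
{\em Ann. Statist.}, 26:1800--1825, 1998.

\bibitem{blyth}
C.~R. Blyth.
On minimax statistical decision procedures and their admissibility.
{\em Ann. Math. Statist.}, 22:22--42, 1951.

\bibitem{brown66}
L.~D. Brown.
On the admissibility of invariant estimators of one or more location parameters.
{\em Ann. Math. Statist.}, 37:1087--1136, 1966.

\bibitem{brown71}
L.~D. Brown.
Admissible estimators, recurrent diffusions, and insoluble boundary value problems.
{\em Ann. Math. Statist.}, 42:855--903, 1971.

\bibitem{dv}
B.~Dyda and A.~V. V\"ah\"akangas.
A framework for fractional Hardy inequalities.
{\em Ann. Acad. Sci. Fenn. Math.}, 39:675--689, 2014.

\bibitem{eaton}
M.~L. Eaton.
A statistical diptych: admissible inferences -- recurrence of symmetric Markov chains.
{\em Ann. Statist.}, 20:1147--1179, 1992.

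\bibitem{fox}
M.~Fox.
An inadmissible best invariant estimator: the i.i.d. case.
{\em Ann. Statist.}, 9:1127--1129, 1981.

\bibitem{fraser}
J.~M. Fraser.
{\em Assouad Dimension and Fractal Geometry}.
Cambridge University Press, 2020.

\bibitem{gsv}
D.~Guo, S.~Shamai, and S.~Verd\'u.
Mutual information and minimum mean-square error in Gaussian channels.
{\em IEEE Trans. Inform. Theory}, 51:1261--1282, 2005.

\bibitem{haeusler}
E.~Haeusler.
On the rate of convergence in the central limit theorem for martingales with discrete and continuous time.
{\em Ann. Probab.}, 16:275--299, 1988.

\bibitem{hajek}
J.~H\'ajek.
Local asymptotic minimax and admissibility in estimation.
In {\em Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, vol.~1, pages 175--194, 1972.

\bibitem{harrison}
J.~M. Harrison and L.~A. Shepp.
On skew Brownian motion.
{\em Ann. Probab.}, 9:309--313, 1981.

\bibitem{hb}
C.~C. Heyde and B.~M. Brown.
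On the departure from normality of a certain class of martingales.
{\em Ann. Math. Statist.}, 41:2161--2165, 1970.

\bibitem{hz}
R.~H\"opfner and C.~Zeller.
LAMN in a class of parametric models for null recurrent diffusion.
arXiv:1711.01776, 2017.

\bibitem{jacod}
J.~Jacod.
Rates of convergence to the local time of a diffusion.
{\em Ann. Inst. H. Poincar\'e Probab. Statist.}, 34:505--544, 1998.

\bibitem{jeganathan}
P.~Jeganathan.
Some asymptotic properties of risk functions when the limit of the experiment is mixed normal.
{\em Sankhy\=a Ser. A}, 45:66--87, 1983.

\bibitem{kz}
P.~Koskela and X.~Zhong.
Hardy's inequality and the boundary size.
{\em Proc. Amer. Math. Soc.}, 131:1151--1158, 2003.

\bibitem{lejay_sbm}
A.~Lejay.
On the constructions of the skew Brownian motion.
{\em Probab. Surv.}, 3:413--466, 2006.

\bibitem{lm}
A.~Lejay and S.~Mazzonetto.
Maximum likelihood estimator for skew Brownian motion: the convergence rate.
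arXiv:2302.02954, 2023.

\bibitem{lmt14}
A.~Lejay, E.~Mordecki, and S.~Torres.
Is a Brownian motion skew?
{\em Scand. J. Stat.}, 41:346--364, 2014.

\bibitem{lmt19}
A.~Lejay, E.~Mordecki, and S.~Torres.
Two consistent estimators for the skew Brownian motion.
{\em ESAIM Probab. Stat.}, 23:567--583, 2019.

\bibitem{mazzonetto}
S.~Mazzonetto.
Rates of convergence to the local time of oscillating and skew Brownian motions.
Preprint, 2019.

\bibitem{perng}
S.~K. Perng.
Inadmissibility of various ``good'' statistical procedures which are translation invariant.
{\em Ann. Math. Statist.}, 41:1311--1321, 1970.

\bibitem{rissanen}
J.~Rissanen.
Universal coding, information, prediction, and estimation.
{\em IEEE Trans. Inform. Theory}, 30:629--636, 1984.

\bibitem{stein}
C.~Stein.
The admissibility of Pitman's estimator of a single location parameter.
{\em Ann. Math. Statist.}, 30:970--979, 1959.

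\bibitem{verdu}
S.~Verd\'u.
Mismatched estimation and relative entropy.
{\em IEEE Trans. Inform. Theory}, 56:3712--3720, 2010.

\bibitem{vovk}
V.~Vovk.
Superefficiency from the vantage point of computability.
{\em Statist. Sci.}, 24:73--86, 2009.

\end{thebibliography}

\end{document}
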